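# Conditional randomization tests for all variables from a single regression fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distilled conditional randomization test (dCRT) refits the outcome regression for every variable it tests. In their GWAS experiment with the spaCRT, Niu, Ray Choudhury and Katsevich avoid this cost with a "tower trick": they fit once and average the tested variable out of the predictions. We ask whether one in-sample fit can replace all the refits. The tower trick cannot: we exhibit a global null under which its false discovery rate tends to one. A different procedure can. The *ditherCRT* adds a small random offset to the regression and reweights the residuals by a likelihood ratio. We bound its distance from the refitted statistic for every smooth convex loss, separable convex penalty, outcome distribution and dependence structure among bounded predictors. Its p-values are valid in finite samples, and in a logistic model they are asymptotically as small as those of the dCRT. When the outcome contains Gaussian noise, that noise can serve as the dither. This yields a Gaussian limit for single coordinates of the debiased lasso under arbitrarily dependent, non-Gaussian designs.

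## 1 Introduction

Variable selection can be posed as a family of conditional independence tests. Given predictors $\mathbf X\in\mathbb R^d$ and an outcome $\mathbf Y$, the null hypotheses are
$$H_j:\ \mathbf X_j\perp\!\!\!\perp \mathbf Y\mid \mathbf X_{-j},\qquad j=1,\dots,d. \tag{1}$$
We observe $n\ge2$ i.i.d. copies, collected in $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$. We work in the model-X setting of Candès et al. (2018), where the law of $\mathbf X$ is known.

### 1.1 Challenge: one regression per hypothesis

The dCRT (M. Liu et al., 2022) has two costs for each $j$: regressing $Y$ on $X_{-j}$, and resampling $X_j$. The spaCRT of Niu, Ray Choudhury and Katsevich (2025), hereafter NRK, removes the second.

In their GWAS experiment (Section 6.2 and Appendix L.1), NRK also remove the first. They fit one lasso to all of $X$ and integrate its predictions over the law of $\mathbf X_j\mid\mathbf X_{-j}$. The resulting residuals depend on the column under test, so the argument behind the dCRT no longer applies. NRK observe slight inflation of the false discovery rate (FDR) for dense fits and suspect this trick (Appendix L.2), but do not analyze it.

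This raises the question: *can one fit, on the full sample, replace the $d$ refits without losing validity or power?*

### 1.2 Relevant literature

**Procedures that separate fitting from testing.** Knockoffs (Candès et al., 2018) need one fit but give no small p-values. The holdout randomization test (Tansey et al., 2022) and the tower-based test of Chakraborty, Zhang and Katsevich (2024) split the sample. For the lasso, M. Liu et al. (2022) note that only active variables need refitting, but there can be order $n$ of these. Deleting whole blocks of columns, as in leave-one-chromosome-out analysis (Yang et al., 2014), costs one fit per block and ignores the signal in the rest of the block. Semi-knockoffs (Reyero-Lobo, Thirion and Neuvial, 2026) reuse one trained model but fit imputation regressions for each variable.

**Procedures that correct an in-sample fit.** The debiased lasso with a degrees-of-freedom adjustment is well understood for Gaussian designs (Javanmard and Montanari, 2014; Bellec and Zhang, 2022, 2023; Celentano, Montanari and Wei, 2023). Han and Shen (2023) treat designs with independent entries. The closest work is J. Liu (2024), which allows dependent sub-Gaussian predictors and Gaussian noise. It shows that a debiased lasso coefficient can be updated without refitting, for all but a vanishing fraction of coordinates, and applies this to randomization tests. It describes Gaussian limits at that level of generality as open. These results do not control Bonferroni-level errors for binary outcomes with dependent, discrete predictors.

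**Procedures that add noise.** Injected noise has been used to estimate degrees of freedom (Breiman, 1992), to protect privacy (Dwork et al., 2006) and to permit inference after fitting (Tian and Taylor, 2018; Barber and Janson, 2022). We borrow this idea. Our observation is that one small noise vector masks every column with a small coefficient.

### 1.3 Our contributions

1. **Failure of the tower trick:** its FDR can tend to one, even with independent predictors whose law is known (Theorem 1).
2. **A finite-sample valid test from one fit:** the ditherCRT statistic tracks the refitted statistic with exponential tail bounds (Theorem 2). Its p-values are valid with no assumption on the outcome, the dimension or sparsity (Theorem 3).
3. **No asymptotic loss of power:** in a logistic model, under mild conditions, these p-values are as small as the dCRT's for all variables simultaneously (Theorem 4).
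4. **Debiasing under general designs:** with Gaussian noise, we identify the bias of the tower trick up to a design-free remainder (Theorem 5). A Gaussian limit for the debiased lasso follows (Corollary 1).

### 1.4 Notation

We write $X_j$ for a column and $X_{i\cdot}$ for a row. Let $\mu_{ij}$ and $v_{ij}$ be the mean and variance of $X_{ij}$ given $X_{i,-j}$, and let $\xi_j=X_j-\mu_j$. The norm $\|\cdot\|$ is Euclidean and $\bar\Phi$ is the standard normal upper tail. We write $W_n=\Omega_{\mathbb P}(a_n)$ if $a_n/W_n=O_{\mathbb P}(1)$. The constant $C$ may change from line to line.

## 2 A dilemma between refitting and the tower trick

### 2.1 Background: the dCRT and the tower trick

**Assumption 1** (Predictors). *Each $\mathbf X_j$ takes values in an interval of length one containing $0$, and its law given $\mathbf X_{-j}$ is known.*

For an offset $o\in\mathbb R^n$, consider a regression and its residuals:
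$$\widehat\beta\in\arg\min_\beta\ \sum_{i=1}^n\ell(Y_i,X_{i\cdot}\beta+o_i)+\sum_{k=1}^d g_k(\beta_k),\qquad r_i=-\ell'(Y_i,X_{i\cdot}\widehat\beta+o_i). \tag{2}$$

**Assumption 2** (Regression). *The loss $\ell(y,\cdot)$ is convex with an $L$-Lipschitz derivative $\ell'$. The penalties $g_k$ are convex and fixed in advance. A minimizer exists for every offset and every subset of columns.*

This covers the lasso, ridge and elastic net with squared loss ($L=1$) or logistic loss ($L=1/4$). Untested covariates, such as an intercept, may be included in every $X_{-j}$.

Let $\widetilde\xi_j=\widetilde X_j-\mu_j$, where $\widetilde X_j$ is a fresh draw from the law of $X_j\mid X_{-j}$. For a weight vector $a$, define the resampling tail
$$F_j(u;a)=\widetilde{\mathbb P}\big[\,|\widetilde\xi_j^\top a|\ge u\,\big],$$
where only $\widetilde X_j$ is random. This is the quantity that the spaCRT approximates, one tail at a time. We take it to be computed exactly.

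Let $r^{(j)}$ be the residual of (2) with $o=0$ and column $j$ deleted. The dCRT uses
$$T_j^{\rm dCRT}=\xi_j^\top r^{(j)},\qquad p_j^{\rm dCRT}=F_j(|T_j^{\rm dCRT}|;r^{(j)}).$$
This p-value is valid under $H_j$ because $r^{(j)}$ is a function of $(Y,X_{-j})$.

The tower trick solves (2) once with $o=0$ and averages each prediction over $X_{ij}$, with $\widehat\beta$ held fixed. For squared loss this gives
$$a_j=r+\widehat\beta_j\xi_j,\qquad T_j^{\rm tower}=\xi_j^\top a_j,\qquad p_j^{\rm tower}=F_j(|T_j^{\rm tower}|;a_j).$$

### 2.2 An illustrative result under the global null

**Theorem 1.** *Let $d=\lfloor n/2\rfloor$, let the $X_{ij}$ be independent uniform signs, and let $Y\sim N(0,I_n)$ be independent of $X$. Let $\widehat\beta$ minimize $\frac12\|Y-X\beta\|^2+\lambda\|\beta\|_1$, where $\lambda=\lambda_0\sqrt n$ and $\lambda_0>0$ is fixed. Then there is $\rho>0$ such that*
$$\mathbb P\Big[\min_j p_j^{\rm tower}\le n^{-1-\rho}\Big]\to1 .$$
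*Hence the Bonferroni and Benjamini–Hochberg procedures, applied to these p-values at any fixed level, have FDR tending to one.*

**Remark 1** (Source of the failure). The tower trick removes $X_j$ from the prediction, but leaves its influence on the other coefficients. Section 5.2 quantifies the resulting bias.

## 3 ditherCRT: a refit-free approximation to the dCRT

Let $R_j(o)$ be the residual of (2) with offset $o$ and column $j$ deleted. This map depends only on $(Y,X_{-j})$, and it is $L$-Lipschitz (Lemma 1). If we solve the full problem with a random offset $\omega$, then
$$r=R_j(\omega+\widehat\beta_jX_j),\qquad r^{(j)}=R_j(0). \tag{3}$$

Suppose for a moment that $\widehat\beta_j$ were a fixed number $b$. Then $r$ would depend on column $j$ only through the noisy observation $\omega+b\xi_j$. Given that observation, the entries of $\xi_j$ remain independent, with slightly tilted laws. If $\omega_i$ has density $\varphi$, the weight $\varphi(\omega_i+b\xi_{ij})/\varphi(\omega_i)$ undoes the tilt. Since $\widehat\beta_j$ is a scalar, its dependence on the data costs only a union bound.

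---

**Algorithm 1: ditherCRT**

**Input:** data $(X,Y)$, dither scale $\tau>0$, resolution $\delta\in(0,1/3)$.

1. Draw $\omega_1,\dots,\omega_n$ independently from the density $\varphi(u)=e^{-|u|/\tau}/(2\tau)$.
2. Solve (2) once with $o=\omega$, obtaining $\widehat\beta$ and $r$.
3. Set $\Lambda=\log(12n/\delta)$ and $D=L(\|\omega\|+\tau\sqrt n)$. For each $j$, compute
$$T_j=\sum_{i=1}^n\xi_{ij}\,r_i\exp\Big\{\frac{|\omega_i|-|\omega_i+\widehat\beta_j\xi_{ij}|}{\tau}\Big\},\qquad e_j=\sqrt\Lambda\,\Big\{5D+2\Big(\frac{|\widehat\beta_j|}{\tau}+\frac1{\sqrt n}\Big)\|r\|\Big\}.$$

**Output:** for each $j$, the first of the following that applies.

- (a) If $|\xi_j^\top Y|>\|Y\|\sqrt{\Lambda/2}$, then $p_j=3\delta$.
- (b) If $|\widehat\beta_j|>\tau$, then $p_j=1$.
- (c) Otherwise, $p_j=\min\{1,\ F_j(|T_j|-e_j-D\sqrt\Lambda;\,r)+3\delta\}$.

---

Case (c) is the main one. Case (a) detects effects so strong that no regression is needed. Given $\mu_j$, each variable costs $O(n)$ operations and one tail evaluation.

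**Example 1** (Binary outcomes). For the logistic lasso, step 2 is one call to standard software with offset $\omega$, and $r_i=Y_i-\operatorname{expit}(X_{i\cdot}\widehat\beta+\omega_i)$.

## 4 General theory of the ditherCRT

To cover null and non-null variables together, define $\Delta_j\in\mathbb R^n$ by
$$\Delta_{ij}=\mathbb E[X_{ij}\mid X_{i,-j},Y_i]-\mu_{ij}.$$
Under $H_j$ we have $\Delta_j=0$.

**Theorem 2** (Approximation accuracy). *Suppose Assumptions 1 and 2 hold. For every $j$,*
$$\mathbb P\Big[\,|\widehat\beta_j|\le\tau\ \text{ and }\ |T_j-T_j^{\rm dCRT}|>e_j+3D\|\Delta_j\|\,\Big]\le\delta .$$

**Remark 2** (Size of the error). The target is the original dCRT statistic, computed without dither. Its standard deviation and $\|r\|$ are typically of order $\sqrt n$. On that scale, the error for a null variable has order $\sqrt\Lambda\,(\tau+|\widehat\beta_j|/\tau+n^{-1/2})$. For coefficients of order $n^{-1/2}$ and $\tau=n^{-1/4}$, this is $n^{-1/4}\sqrt{\log(n/\delta)}$. Covering all $d$ variables only adds $\log d$ to $\Lambda$.

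**Theorem 3** (Finite-sample validity). *Suppose Assumptions 1 and 2 hold. If $H_j$ is true, then $\mathbb P[p_j\le\alpha]\le\alpha$ for every $\alpha\in[0,1]$.*

Neither theorem requires the regression to be correctly specified, consistent or strongly convex.

## 5 Case studies

### 5.1 Logistic regression

We first consider the outcome model of NRK's GWAS experiment,
$$\mathbf Y\mid\mathbf X\sim\operatorname{Ber}(\operatorname{expit}(\gamma_0+\mathbf X^\top\beta)),$$
fitted with logistic loss. All parameters may vary with $n$. Let $\mathcal W=\{j:|\beta_j|\le n^{-1/2}\log n\}$ be the set of null and weak variables.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Fix $A,c>0$, let $d\le n^A$, and take $\delta=n^{-2A}$ and $\tau=(\log n)^{-2}$. Suppose that $|\mathbb E[\xi_{1j}Y_1]|\ge c\min(|\beta_j|,1)$ for all $j$, and that with probability tending to one,*
$$\sum_i v_{ij}r_i^2\ge cn\quad\text{and}\quad|\widehat\beta_j|\le(\log n)^{-4}\qquad\text{for all }j\in\mathcal W. \tag{4}$$
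*Then*
$$\max_{j\le d}\frac{p_j}{p_j^{\rm dCRT}\vee n^{-A}}\le1+o_{\mathbb P}(1),\qquad \max_{j\in\mathcal W}\Big|\frac{F_j(|T_j|;r)\vee n^{-A}}{p_j^{\rm dCRT}\vee n^{-A}}-1\Big|=o_{\mathbb P}(1).$$

**Remark 3** (Comments on the conditions). The two lower bounds exclude degenerate variables. The upper bound in (4) asks that a nearly null variable not receive a nearly order-one coefficient. Sparsity and $\ell_2$-consistency are not assumed. The second conclusion shows that, on $\mathcal W$, the safety margin in case (c) is asymptotically unnecessary.

### 5.2 Linear regression with Gaussian noise

Now fix $j$ and suppose that
$$Y=\beta_jX_j+f(X_{-j})+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n)\text{ independent of }X, \tag{5}$$
where $f$ is an arbitrary function applied to each row. Use the loss $\frac12(y-\eta)^2$ and **no dither**.

Let $H=\partial(X\widehat\beta)/\partial Y$, which exists almost surely. For the lasso, $H$ is the projection onto the span of the active columns (Tibshirani and Taylor, 2012). Let $r^\circ$ be the residual from regressing $Y-\beta_jX_j$ on $X_{-j}$, and define
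$$\kappa_j=\sum_i\xi_{ij}^2(1-H_{ii}),\qquad \mathcal E_j=\xi_j^\top r+(\widehat\beta_j-\beta_j)\kappa_j-\xi_j^\top r^\circ .$$

**Theorem 5.** *Suppose that (5) and Assumption 2 hold, and that column $j$ satisfies Assumption 1. For every $B>0$,*
$$\Big(\mathbb E\big[\mathcal E_j^2\,\mathbb 1\{|\widehat\beta_j-\beta_j|\le B\}\big]\Big)^{1/2}\le14B\sqrt n+\frac{12B^2n}{\sigma}.$$

The bound does not depend on $d$, $f$, the penalty or the other columns. It is $O(1)$ when $B$ has order $n^{-1/2}$, whereas the statistic has order $\sqrt n$.

**Remark 4** (Bias of the tower trick). When $\beta_j=0$, we have $r^\circ=r^{(j)}$ and therefore
$$T_j^{\rm tower}-T_j^{\rm dCRT}=\widehat\beta_j\sum_i\xi_{ij}^2H_{ii}+\mathcal E_j .$$
The bias is the fitted coefficient times a weighted count of degrees of freedom. Although derived for squared loss, this agrees with NRK's finding that inflation appears for denser fits.

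**Corollary 1** (Gaussian limit). *Consider a sequence of models (5) satisfying Assumption 2, with $\sigma$ bounded away from zero and $\mathbf X_j$ uniformly sub-exponential. Put $\widehat s_j^{\,2}=\sum_i\xi_{ij}^2r_i^2$. Suppose that for some $c>0$,*
$$\widehat\beta_j-\beta_j=O_{\mathbb P}(n^{-1/4-c}),\qquad\|r\|_4=O_{\mathbb P}(n^{1/2-c}),\qquad\widehat s_j^{\,2}=\Omega_{\mathbb P}(n). \tag{6}$$
*Then*
$$\frac{\xi_j^\top r+(\widehat\beta_j-\beta_j)\kappa_j}{\widehat s_j}\ \xrightarrow{d}\ N(0,1). \tag{7}$$

Thus the debiased estimator $\widehat\beta_j+\xi_j^\top r/\kappa_j$ is asymptotically normal, with standard error $\widehat s_j/\kappa_j$. It uses the law of $\mathbf X$ only through $\mu_j$.

The last two conditions in (6) concern observable quantities. In a linear model with $\mathbb E\|\widehat\beta-\beta\|^2=O(1)$, the first holds for all but $O(n^{1/2+2c})$ coordinates. It is stronger than what Bellec and Zhang (2023) need for Gaussian designs, but the dependence among predictors is now unrestricted.

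The correction can fail for discrete outcomes, which is why Algorithm 1 supplies its own noise.

**Proposition 1.** *There is a sequence of lasso problems with two-valued predictors and outcome, and $\mathbf Y$ independent of $\mathbf X$, in which (6) holds for $j=1$ and $\beta_1=0$, but the statistic in (7) diverges in absolute value in probability.*

## 6 Discussion

One in-sample fit can replace the refits of the dCRT, provided the correction accounts for the influence of the tested column on the whole fit. Noise, whether injected or already present, makes that influence tractable without assumptions on the dependence among predictors.

Several limitations remain. The constants in the margin $e_j$ are conservative, and at moderate sample sizes we expect the margin to remove much of the power. The margin-free p-value $F_j(|T_j|;r)$ is the natural practical choice, but its guarantee is asymptotic, and we have run no simulations. We also assume a known predictor law and a penalty fixed in advance, whereas NRK estimate the law and cross-validate the penalty. Finally, our argument uses the linear predictor in (2) and does not cover black-box learners.

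## References

- Barber, R. F. and L. Janson (2022). "Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling". *Annals of Statistics* 50.
- Bellec, P. C. and C.-H. Zhang (2021). "Second-order Stein: SURE for SURE and other applications in high-dimensional inference". *Annals of Statistics* 49.
- Bellec, P. C. and C.-H. Zhang (2022). "De-biasing the lasso with degrees-of-freedom adjustment". *Bernoulli* 28.
- Bellec, P. C. and C.-H. Zhang (2023). "Debiasing convex regularized estimators and interval estimation in linear models". *Annals of Statistics* 51.
- Breiman, L. (1992). "The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error". *JASA* 87.
- Candès, E., Y. Fan, L. Janson and J. Lv (2018). "Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection". *JRSS B* 80.
- Celentano, M., A. Montanari and Y. Wei (2023). "The Lasso with general Gaussian designs with applications to hypothesis testing". *Annals of Statistics* 51.
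- Chakraborty, A., J. Zhang and E. Katsevich (2024). "Doubly robust and computationally efficient high-dimensional variable selection". arXiv:2409.09512.
- Chen, L. H. Y., X. Fang and Q.-M. Shao (2013). "From Stein identities to moderate deviations". *Annals of Probability* 41.
- Dwork, C., F. McSherry, K. Nissim and A. Smith (2006). "Calibrating noise to sensitivity in private data analysis". *Theory of Cryptography*.
- Han, Q. and Y. Shen (2023). "Universality of regularized regression estimators in high dimensions". *Annals of Statistics* 51.
- Javanmard, A. and A. Montanari (2014). "Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory". *IEEE Transactions on Information Theory* 60.
- Liu, J. (2024). "Stability of a generalized debiased Lasso with applications to resampling-based variable selection". arXiv:2405.03063.
- Liu, M., E. Katsevich, L. Janson and A. Ramdas (2022). "Fast and powerful conditional randomization testing via distillation". *Biometrika* 109.
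- Niu, Z., J. Ray Choudhury and E. Katsevich (2025). "Computationally efficient and statistically accurate conditional independence testing with spaCRT". arXiv:2407.08911, March 2025 version. Later revised, with Z. Huang, as "Saddlepoint approximations for plug-in resampling".
- Reyero-Lobo, A., B. Thirion and P. Neuvial (2026). "Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees". arXiv:2601.23124.
- Tansey, W., V. Veitch, H. Zhang, R. Rabadan and D. M. Blei (2022). "The holdout randomization test for feature selection in black box models". *JCGS* 31.
- Tian, X. and J. Taylor (2018). "Selective inference with a randomized response". *Annals of Statistics* 46.
- Tibshirani, R. J. and J. Taylor (2012). "Degrees of freedom in lasso problems". *Annals of Statistics* 40.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
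- Yang, J., N. A. Zaitlen, M. E. Goddard, P. M. Visscher and A. L. Price (2014). "Advantages and pitfalls in the application of mixed-model association methods". *Nature Genetics* 46.

## A Some useful lemmas

**Lemma 1.** *Let $R(o)$ be the residual of (2) on any submatrix $Z$ of columns. Under Assumption 2, it does not depend on the choice of minimizer, and*
$$\|R(o)-R(\bar o)\|^2\le-L\,(R(o)-R(\bar o))^\top(o-\bar o).$$
*In particular, $R$ is $L$-Lipschitz.*

*Proof.* Let $\gamma,\bar\gamma$ be minimizers for $o,\bar o$, with residuals $r,\bar r$. Since $\ell'$ is nondecreasing and $L$-Lipschitz,
$$\|r-\bar r\|^2\le-L(r-\bar r)^\top\{Z(\gamma-\bar\gamma)+o-\bar o\}.$$
The vectors $Z^\top r$ and $Z^\top\bar r$ are subgradients of the penalty at $\gamma$ and $\bar\gamma$. Hence $(r-\bar r)^\top Z(\gamma-\bar\gamma)\ge0$, which gives the inequality. Taking $o=\bar o$ gives uniqueness. ∎

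Identity (3) follows because $\widehat\beta_{-j}$ minimizes (2) when $\beta_j$ is held at $\widehat\beta_j$.

**Lemma 2** (Hoeffding). *If $S$ is a sum of independent variables lying in intervals of lengths $c_i$, then $|S-\mathbb ES|\le(\Lambda\sum_i c_i^2/2)^{1/2}$ with probability at least $1-2e^{-\Lambda}$, for any $\Lambda>0$.*

**Lemma 3** (Cramér-type bound; see Chen, Fang and Shao, 2013). *Let $W_i$ be independent and centered, with $\sum_i\mathbb EW_i^2=1$ and $|W_i|\le\gamma\le1$. For $0\le u\le\gamma^{-1/3}$ and a universal $C$,*
$$\Big|\mathbb P\Big[\sum_iW_i\ge u\Big]\big/\bar\Phi(u)-1\Big|\le C(1+u^3)\gamma .$$

**Lemma 4** (Second-order Stein formula; Bellec and Zhang, 2021). *Let $\varepsilon\sim N(0,\sigma^2I_n)$ and let $u:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Put $\mathcal S(u)=\sigma^{-2}\varepsilon^\top u(\varepsilon)-\operatorname{div}u(\varepsilon)$. Then*
$$\mathbb E\,\mathcal S(u)^2=\mathbb E\big[\sigma^{-2}\|u(\varepsilon)\|^2+\operatorname{tr}\{(\nabla u(\varepsilon))^2\}\big].$$
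*This is at most $2n$ if $u$ is $1$-Lipschitz and $u(0)=0$.*

## B Proofs of the results in Section 4

### B.1 Proof of Theorem 2

Condition on $(Y,X_{-j})$ and drop the index $j$. The map $R$ and the vector $\mu$ are now fixed. The $\xi_i$ are independent, with laws $P_i$ and means $\Delta_i$. Each lies in an interval of length one containing zero.

Write $x=X_j$. For $|b|\le\tau$, define
$$w_i(b)=\frac{\varphi(\omega_i+b\xi_i)}{\varphi(\omega_i)},\quad h_i(b)=\xi_iw_i(b),\quad r(b)=R(\omega+bx),\quad T(b)=h(b)^\top r(b).$$
By (3), $T_j=T(\widehat\beta_j)$ whenever $|\widehat\beta_j|\le\tau$. Moreover,
$$|\log w_i(b)|\le|b|/\tau\le1,\qquad\|r(b)-R(0)\|\le D. \tag{8}$$
Decompose
$$T(b)-\xi^\top R(0)=\underbrace{h(b)^\top\{r(b)-R(0)\}}_{U_1(b)}+\underbrace{\{h(b)-\xi\}^\top R(0)}_{U_2(b)} .$$

**Bound on $U_1(b)$ for fixed $b$.** Condition further on $o=\omega+b\xi$. Then $r(b)=R(o+b\mu)$ is fixed. The $\xi_i$ remain independent, with laws
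$$\frac{\varphi(o_i-bz)\,P_i(dz)}{\bar\varphi_i},\qquad\bar\varphi_i=\int\varphi(o_i-bz)\,P_i(dz)\ge e^{-1}\varphi(o_i).$$
Since $h_i(b)=\xi_i\varphi(o_i)/\varphi(o_i-b\xi_i)$, its conditional mean is $\Delta_i\varphi(o_i)/\bar\varphi_i$. This is at most $e|\Delta_i|$ in absolute value. Also, $h_i(b)$ lies in an interval of length $e$. By Lemma 2 and (8), with probability at least $1-2e^{-\Lambda}$,
$$|U_1(b)|\le eD\big(\|\Delta\|+\sqrt{\Lambda/2}\big). \tag{9}$$

**Bound on $U_2(b)$ for fixed $b$.** Condition instead on $\xi$. The $w_i(b)$ are independent with mean one. They lie in an interval of length $2\sinh(|b|/\tau)\le2.36|b|/\tau$. With probability at least $1-2e^{-\Lambda}$,
$$|U_2(b)|\le2.36\,(|b|/\tau)\,\|R(0)\|\sqrt{\Lambda/2}. \tag{10}$$

**Passage to $\widehat\beta_j$.** Bounds (9) and (10) hold at all grid points $k\tau/n$ with $|k|\le n$, except with probability at most $4(2n+1)e^{-\Lambda}\le\delta$.

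Suppose $b=\widehat\beta_j$ satisfies $|b|\le\tau$, and round it toward zero to a grid point $b'$. Then $|w_i(b)-w_i(b')|\le e/n$ and $\|r(b)-r(b')\|\le L\tau/\sqrt n$. Hence
$$|T(b)-T(b')|\le\|h(b)-h(b')\|\,\|r\|+\|h(b')\|\,\|r(b)-r(b')\|\le\frac{e\|r\|}{\sqrt n}+eL\tau .$$
Add this to (9) and (10) at $b'$. Using $\|R(0)\|\le\|r\|+D$, $L\tau\le D/\sqrt2$ and $\sqrt\Lambda\ge1.78$, the total is at most
$$\sqrt\Lambda\,\big\{4.7D+1.7(|b|/\tau+n^{-1/2})\|r\|\big\}+eD\|\Delta\|\le e_j+3D\|\Delta\|.\qquad∎$$

### B.2 Proof of Theorem 3

If $|\widehat\beta_j|\le\tau$, then $\|r-r^{(j)}\|\le D$. Lemma 2 applied to $\widetilde\xi_j^\top(r-r^{(j)})$ gives, for all $u$,
$$F_j(u+D\sqrt\Lambda;r)-\delta\le F_j(u;r^{(j)})\le F_j(u-D\sqrt\Lambda;r)+\delta. \tag{11}$$

Under $H_j$, case (a) has probability at most $\delta$, by Lemma 2 given $(Y,X_{-j})$. Exclude this event and the event in Theorem 2. In case (b) we have $p_j=1$. In case (c) we have $|T_j^{\rm dCRT}|\ge|T_j|-e_j$, so (11) yields $p_j\ge\min\{1,p_j^{\rm dCRT}+2\delta\}$. Therefore, for $3\delta\le\alpha<1$,
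$$\mathbb P[p_j\le\alpha]\le2\delta+\mathbb P[p_j^{\rm dCRT}\le\alpha-2\delta]\le\alpha .$$
For $\alpha<3\delta$ the probability is zero. ∎

## C Proof of Theorem 4

**Variables outside $\mathcal W$.** For large $n$, $|\mathbb E\,\xi_j^\top Y|\ge c\sqrt n\log n$. By Lemma 2 and a union bound, all the sums $\xi_j^\top Y$ are within $C\sqrt{n\log n}$ of their means with probability tending to one. Since $\|Y\|\le\sqrt n$, case (a) then applies and $p_j=3\delta\le n^{-A}$.

**Variables in $\mathcal W$.** Given $X_{i,-j}$, the law of $X_{ij}$ given $Y_i=1$ is the exponential tilt by $\beta_j$ of its law given $Y_i=0$. Every tilt has variance at most $1/4$, so the two means differ by at most $|\beta_j|/4$. As $\mu_{ij}$ lies between them, $\|\Delta_j\|\le\sqrt n|\beta_j|/4\le\log n$.

With probability tending to one, (4) holds, $\|\omega\|\le2\tau\sqrt n$, and none of the $d$ events in Theorem 2 occurs. Work on this event, where case (b) is impossible for $j\in\mathcal W$. Since $|r_i|\le1$,
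$$\gamma_j:=e_j+D\sqrt\Lambda+3D\|\Delta_j\|\le C\sqrt n/\log n .$$
By (11), the p-value $p_j^{\rm dCRT}$, the value $F_j(|T_j|;r)$ and the value in case (c) all lie in
$$\big[F_j(|T_j|+\gamma_j;r)-\delta,\ \ F_j(|T_j|-\gamma_j;r)+3\delta\big]. \tag{12}$$

Put $s_j^2=\sum_iv_{ij}r_i^2\ge cn$ and $z_j=|T_j|/s_j$. Lemma 3 gives $F_j(us_j;r)=2\bar\Phi(u\vee0)(1+o(1))$, uniformly in $j\in\mathcal W$ and $u\le3\sqrt{A\log n}$. Also, $\gamma_j/s_j=O(1/\log n)$.

If $z_j\le2\sqrt{A\log n}$, both values of $F_j$ in (12) equal $2\bar\Phi(z_j)(1+o(1))$. Otherwise, both are at most $n^{-2A+o(1)}$ by monotonicity. Since $\delta=o(n^{-A})$, and case (a) can only lower $p_j$, both claims follow. ∎

## D Proofs of the results in Section 5.2

### D.1 Proof of Theorem 5

Drop the index $j$. Put $x=X_j$, $f=f(X_{-j})$, $b=\widehat\beta_j-\beta_j$ and $V=\operatorname{diag}(\xi_i^2)$. Let $\mathcal R(y)$ and $\mathcal R^+(y)$ be the residuals from regressing a response $y$ on $X_{-j}$ and on $X$, respectively. Both maps are $1$-Lipschitz by Lemma 1.

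Define $r(t)=\mathcal R(f+\varepsilon-tx)$, so that $r(0)=r^\circ$ and $r(b)=r$. For each $t$, the Jacobian $J_t=\nabla\mathcal R(f+\varepsilon-tx)$ exists almost surely and has operator norm at most one. By Fubini's theorem and absolute continuity,
$$\mathcal E=\int_0^b(\kappa-\xi^\top J_tx)\,dt\qquad\text{almost surely}. \tag{13}$$
Let $J_t^\circ$ be $J_t$ with its diagonal set to zero. Then
$$\xi^\top J_tx-\kappa=\underbrace{\xi^\top J_t^\circ\xi+\xi^\top J_t\mu}_{Q_t}+\underbrace{\operatorname{tr}(VJ_t)-\kappa}_{S_t}.$$
Fix $|t|\le B$.

**Bound on $Q_t$.** Condition on $X_{-j}$ and $o=\varepsilon-t\xi$. This fixes $J_t$, and the $\xi_i$ remain independent. Let $m_i(o_i)$ be their conditional means.

Differentiating Bayes' formula gives $m_i'=-t\sigma^{-2}\operatorname{Var}(\xi_i\mid o_i,X_{-j})$, so $|m_i'|\le|t|/(4\sigma^2)$. Given $X_{-j}$, the variable $\xi_i$ is centered and independent of $\varepsilon_i$. Hence
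$$\mathbb E\,m_i(o_i)^2=\mathbb E\big[\xi_i\{m_i(\varepsilon_i-t\xi_i)-m_i(\varepsilon_i)\}\big]\le\frac{t^2}{16\sigma^2}.$$

With $\zeta=\xi-m$, we have
$$Q_t=\zeta^\top J_t^\circ\zeta+\zeta^\top J_t\mu+\big\{m^\top J_t^\circ\xi+\zeta^\top J_t^\circ m+m^\top J_t\mu\big\}.$$
The $\zeta_i$ are conditionally independent and centered, with variances at most $1/4$. Since $\|J_t^\circ\|_F^2\le n$, the first two terms have second moments at most $n/8$ and $n/4$. Since $\|J_t^\circ\|_{\rm op}\le2$ and $\|\xi\|,\|\zeta\|,\|\mu\|\le\sqrt n$, the term in braces is at most $5\sqrt n\|m\|$ in absolute value. Thus
$$\|Q_t\|_{L^2}\le\sqrt n+1.25\,Bn/\sigma. \tag{14}$$

**Bound on $S_t$.** Condition instead on $X$, and define
$$u_t(\varepsilon)=V\{\mathcal R(f+\varepsilon-tx)-\mathcal R(f-tx)\},\qquad u(\varepsilon)=V\{\mathcal R^+(f+\beta_jx+\varepsilon)-\mathcal R^+(f+\beta_jx)\}.$$
Both maps are $1$-Lipschitz and vanish at zero. Their divergences are $\operatorname{tr}(VJ_t)$ and $\kappa$. Let $c_t=\mathcal R(f-tx)-\mathcal R^+(f+\beta_jx)$, which depends only on $X$. Then
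$$S_t=\mathcal S(u)-\mathcal S(u_t)+\sigma^{-2}\varepsilon^\top V\{r(t)-r\}-\sigma^{-2}\varepsilon^\top Vc_t .$$

By Lemma 4, each of the first two terms has $L^2$ norm at most $\sqrt{2n}$. On the event $\{|b|\le B\}$,
$$\|r(t)-r\|\le2B\sqrt n,\qquad\|c_t\|\le2\|\varepsilon\|+2B\sqrt n .$$
Write $\varepsilon^\top Vc_t=\sigma\|Vc_t\|G$, where $G$ is the coordinate of $\varepsilon/\sigma$ along a unit vector determined by $X$. Then $\mathbb E[G^2\|\varepsilon\|^2]=\sigma^2(n+2)\le2n\sigma^2$. Combining these bounds,
$$\|S_t\,\mathbb 1\{|b|\le B\}\|_{L^2}\le4\sqrt{2n}+4Bn/\sigma. \tag{15}$$

The right sides of (14) and (15) sum to at most $7\sqrt n+6Bn/\sigma$. Applying Minkowski's inequality over $t\in[-B,B]$ in (13) completes the proof. ∎

### D.2 Proof of Corollary 1

Truncate column $j$ at $M=C\log n$ and regenerate $Y$ from (5) with the same $\varepsilon$. For large $C$, with probability tending to one, the data are unchanged and $\mu_j$ changes by at most $n^{-8}$ in $\ell_1$ norm. By (6), this has a negligible effect on (7). We may therefore assume $|X_{ij}|\le M$.

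Divide the column by $2M$, rescale its coefficient and penalty accordingly, and apply Theorem 5 with $B=2Mn^{-1/4-c/2}$. This gives $\mathcal E_j=o_{\mathbb P}(\sqrt n)$ on the original scale. Moreover, $\|r-r^\circ\|\le M\sqrt n|\widehat\beta_j-\beta_j|=O_{\mathbb P}(n^{1/4})$.

Given $(X_{-j},\varepsilon)$, the variables $W_i=\xi_{ij}r_i^\circ$ are independent and centered. Let $s^2$ be their total conditional variance and put $s_\circ^2=\sum_iW_i^2$. Since $|\widehat s_j-s_\circ|\le2M\|r-r^\circ\|$, we have $s_\circ/\widehat s_j\to1$ in probability. Conditional Markov's inequality gives $s_\circ^2=O_{\mathbb P}(s^2)$, so $s^2=\Omega_{\mathbb P}(n)$. Consequently,
$$s^{-4}\sum_i\mathbb E[W_i^4\mid X_{-j},\varepsilon]\le(2M)^4\|r^\circ\|_4^4/s^4=o_{\mathbb P}(1).$$
Lyapunov's theorem gives $\sum_iW_i/s\xrightarrow{d}N(0,1)$, and Chebyshev's inequality gives $s_\circ/s\to1$ in probability. Slutsky's theorem now yields (7). ∎

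### D.3 Proof of Proposition 1

Let $\mathbf Y$ and $\mathbf X_1$ be independent uniform signs. Let the other predictors be the indicators of an independent categorical variable with $n^3$ equally likely levels. With probability tending to one, the $n$ observed levels are distinct. The lasso residual on $X_{-1}$ then clips each coordinate of the response to $[-\lambda,\lambda]$.

Take $\lambda=1-h$ with $h=n^{-1/3}$. Let $N_\pm$ count the rows with $X_{i1}Y_i=\pm1$, and put $\Sigma=N_+-N_-$. Since $\mathbb P[|\Sigma|\le1]\to0$, by symmetry we may assume $\Sigma\ge2$.

If the coefficient of $X_1$ is held at $b\in[0,1]$, the inner product of $X_1$ with the residual is $\lambda\Sigma-N_+(b-h)_+$. Optimality requires this to equal $\lambda$, so
$$\widehat\beta_1=h+\lambda(\Sigma-1)/N_+=h+O_{\mathbb P}(n^{-1/2}).$$
Every $|r_i|$ lies in $[1-\widehat\beta_1,1]$, so (6) holds.

The active columns are $X_1$ and $N_-$ indicators, and the inactive constraints hold strictly. Hence $\kappa_1=N_+-1$. The statistic in (7) is $(1+o_{\mathbb P}(1))\,n^{1/6}/2$. ∎

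## E Proof of Theorem 1

Here $\xi_j=X_j$. For $|I|\le2$, let $r^I$ be the lasso residual with the columns in $I$ deleted. The concentration inequalities used below can be found in Vershynin (2018).

**Step 1: basic bounds.** With probability $1-O(n^{-10})$, for all such $I$,
$$\sqrt n/2\le\|r^I\|\le2\sqrt n,\qquad\|r^I\|_\infty\le C\sqrt{\log n}. \tag{16}$$
Indeed, $\|r^I\|\le\|Y\|$, and $r^I$ has the same projection as $Y$ onto the orthogonal complement of the columns of $X$. That space has dimension at least $n/2$. The last bound follows from Gaussian concentration, because $r_i^I$ is an odd, $1$-Lipschitz function of $Y$.

Next, let $P_j$ project onto the orthogonal complement of the columns of $X_{-j}$. Lemma 1 and the inequality $\widehat\beta_jX_j^\top r\ge0$ give
$$\widehat\beta_j^2\|P_jX_j\|^2\le\|r-r^{\{j\}}\|^2\le\widehat\beta_jX_j^\top r^{\{j\}} .$$
The Hanson–Wright inequality gives $\|P_jX_j\|^2\ge n/4$, and Lemma 2 gives $|X_j^\top r^{\{j\}}|\le C\sqrt{n\log n}$. So with probability $1-O(n^{-10})$, the matrix $X$ has full column rank and
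$$\|\widehat\beta\|_\infty\le B:=C\sqrt{\log n/n}.$$
The same argument bounds the coefficients of every fit with one column deleted.

**Step 2: the fit is dense.** Let $S$ be the active set, so that $\operatorname{tr}H=|S|$. Since $\widehat\beta^\top X^\top r\ge0$, the norm $\|X\widehat\beta\|$ is at most that of the projection of $Y$ onto the active columns.

Fix a small $\rho>0$. A union bound over supports, together with $\|X\|_{\rm op}\le C\sqrt n$, shows that with probability tending to one,
$$|S|\le\rho n\quad\Longrightarrow\quad\|X^\top Y-X^\top r\|\le Cn\sqrt{\rho\log(e/\rho)} .$$
On the other hand, $\|X^\top r\|_\infty\le\lambda_0\sqrt n$. Given $Y$, the variables $X_k^\top Y/\sqrt n$ are i.i.d. and asymptotically standard normal. With probability tending to one, at least $c_0n$ of them exceed $\lambda_0+1$, where $c_0>0$ depends only on $\lambda_0$. Thus $\|X^\top Y-X^\top r\|\ge\sqrt{c_0}\,n$. For small enough $\rho$, it follows that $\mathbb P[|S|>\rho n]\to1$.

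**Step 3: many refitted statistics are large.** Put $z_j=X_j^\top r^{\{j\}}/\|r^{\{j\}}\|$ and $u=\sqrt{2(1-\rho)\log n}$. Lemma 3 and (16) give $\mathbb P[z_j\ge u]=(1+o(1))\bar\Phi(u)$.

For $k\ne j$, the vector $r^{\{j\}}-r^{\{j,k\}}$ is independent of $X_j$. By Step 1 and Lemma 1, its norm is at most $B\sqrt n$. Hence, with probability $1-O(n^{-10})$,
$$z_j=X_j^\top r^{\{j,k\}}/\|r^{\{j,k\}}\|+O(\log n/\sqrt n),$$
and likewise for $z_k$. The two leading terms are independent given $r^{\{j,k\}}$. Lemma 3 therefore gives
$$\mathbb P[z_j\ge u,\ z_k\ge u]\le(1+o(1))\bar\Phi(u)^2 .$$
By Chebyshev's inequality, the number of $j$ with $z_j\ge u$ is $(1+o_{\mathbb P}(1))\,d\,\bar\Phi(u)$, where $d\,\bar\Phi(u)=n^{\rho+o(1)}$.

**Step 4: the tower trick inflates one of them.** Here $\kappa_j=n-|S|$. Theorem 5, applied after halving the columns, gives
$$\mathbb E[\mathcal E_j^2\,\mathbb 1\{|\widehat\beta_j|\le B\}]\le C\log^2n.$$
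So only $O_{\mathbb P}(\log^2n)$ indices have $|\mathcal E_j|>\sqrt n$. With probability tending to one, some $j$ therefore has both $z_j\ge u$ and $|\mathcal E_j|\le\sqrt n$. For this $j$,
$$(n-|S|)\,\widehat\beta_j\ge u\|r^{\{j\}}\|-\lambda-\sqrt n .$$
By Step 2,
$$T_j^{\rm tower}=X_j^\top r+n\widehat\beta_j\ge(1-o(1))\,\frac{u\,\|r^{\{j\}}\|}{1-\rho}.$$
Finally, $\|a_j\|=(1+o(1))\|r^{\{j\}}\|$ by Step 1. Hoeffding's inequality gives, for large $n$,
$$p_j^{\rm tower}\le2\exp\Big\{-\frac{(T_j^{\rm tower})^2}{2\|a_j\|^2}\Big\}\le n^{-1/(1-\rho)+o(1)}\le n^{-1-\rho}.$$
Both multiple testing procedures then reject at least one hypothesis, and every rejection is false. ∎
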